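# Breaking the $3^n$ barrier for box-constrained quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing a non-convex quadratic function over a box is the continuous counterpart of the Ising problem, and it has been proposed as a hardware primitive for hybrid algorithms. The standard exact method examines the $3^n$ faces of the box. We show that only an exponentially small fraction of these faces can matter. There is an absolute constant $\theta<3$ such that a quadratic function has at most $\theta^n$ strict local minimizers on an $n$-dimensional box, even in the presence of linear equality constraints. We then obtain an exact algorithm for rational data that runs in time $\alpha^n$ times a polynomial in the input length, where $\alpha<3$. The same saving applies to the upper-bounded continuous variables of any mixed-binary quadratic program with a bounded feasible region. No assumption is made on the rank, inertia, sparsity or conditioning of the objective. The proof gives no explicit values for $\theta$ or $\alpha$, and it does not improve the factor 2 paid for each binary or one-sided variable.

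## 1. Introduction

Ising solvers search for minimizers of a quadratic function on $\{-1,1\}^n$. Brown, Bernal Neira, Venturelli and Pavone [1] use them inside a cutting-plane method for mixed-binary quadratic programs (MBQPs). Their subproblem is a quadratic program over a box, which has to be discretized before an Ising solver can accept it. They therefore point to machines that handle box constraints natively [2], and they call for a better understanding of the limits of such hardware primitives.

Two questions about the continuous primitive are basic. How many strict local minimizers can compete for the machine's output? How fast can a classical computer solve the same problem exactly, so that a speed-up has a baseline?

Both questions have an immediate answer of $3^n$. Each coordinate is at its lower bound, at its upper bound, or strictly between them, and each of these patterns leaves one linear system to solve. The function $-\|x\|^2$ has a Karush-Kuhn-Tucker (KKT) point on every face of $[-1,1]^n$, so first-order conditions alone exclude nothing. Second-order conditions alone do not suffice either, since a convex function satisfies them on every face. We show that the two conditions together fail on all but an exponentially small fraction of the faces.

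**Contributions.**

1. We prove that a quadratic function has at most $\theta^n$ strict local minimizers on a box, or on its intersection with an affine subspace, for an absolute constant $\theta<3$ (Theorem 3.1 and Corollary 3.2). A simple example shows that $\theta>2.06$.
2. We solve rational box-constrained quadratic programs exactly in time $\alpha^n\,\mathrm{poly}(L)$, where $\alpha<3$ and $L$ is the input length.
3. More generally, we solve rational MBQPs with bounded feasible region in time $\alpha^n2^m\,\mathrm{poly}(L)$ (Theorem 3.5). Here $n$ continuous variables have explicit lower and upper bounds, and the other $m$ variables are binary or only non-negative. Face enumeration takes $3^n2^m$ steps.

The constants come from an argument by contradiction and are not explicit. The copositivity check in [1] is homogeneous, so it needs only one-sided constraints. Our results do not improve its $2^n$ bound.

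### 1.1. Related Work

Exact methods for box-constrained problems branch on optimality conditions [3, 4]. Face enumeration remains a subroutine in recent complexity results [5]. Polynomial algorithms are known under structural assumptions, such as fixed rank [6] or suitable sparsity [7]. We know of no earlier algorithm for the general problem whose running time has a base below 3 and is polynomial in the input length.

For concave objectives, strict local minimizers are vertices of the feasible region. McMullen's upper bound theorem [8] then gives $O(2.62^n)$ of them for a region with at most $2n$ facets. This argument does not apply to indefinite objectives, whose minimizers can lie on faces of any dimension. The corresponding counting problem on the simplex is studied in [9, 10], where the general upper bound comes from Sperner's theorem and saves a polynomial factor.

Several of our tools are borrowed. The algorithm uses the 0-1 programming method of Impagliazzo, Lovett, Paturi and Schneider [11], later improved by Chan [12]. Section 6.2 uses the convexity argument behind Erdős's theorem on complete partite hypergraphs [13]. The potential in Section 6.4 is based on the argument of a perturbation determinant, as in Krein's theory of the spectral shift [14]. The rounding in Section 3.3 is standard [15, 16, 17].

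**Organization.** Section 2 fixes notation. Section 3 states the counting theorem and derives the algorithm. Section 4 gives the lower bound on $\theta$, and Section 5 lists open problems. The counting theorem is proved in the Appendix.

## 2. Preliminaries

### 2.1. Notation and Terminology

For index sets $I$ and $J$, we write $x_I$ for a subvector, $Q_{IJ}$ for a submatrix, and $Q_I=Q_{II}$. The notation $Q\succ0$ means that $Q$ is positive definite, which holds vacuously for the empty matrix. Norms are Euclidean. We put $H(t)=-t\ln t-(1-t)\ln(1-t)$ and use
$$\sum_{i\le tn}\binom ni\le e^{H(t)n}\qquad(0\le t\le 1/2).$$
For nonzero $w$ in the closed upper half-plane, $\arg w$ is taken in $[0,\pi]$.

### 2.2. Problem Setting

An *instance* $(Q,c)$, with $Q$ real and symmetric, is the problem
$$\min\ f(x)=x^\top Qx+2c^\top x\quad\text{subject to}\quad x\in[-1,1]^n.\tag{BoxQP}$$
We write $s=-(Qx+c)$ and call its entries *multipliers*.

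A *pattern* is a vector $\sigma\in\{-1,0,1\}^n$. Its *free set* is $F=\{l:\sigma_l=0\}$, and the other coordinates are *bound*. If $Q_F$ is invertible, the equations $s_F=0$ and $x_l=\sigma_l$ for $l\notin F$ determine vectors $x(\sigma)$ and $s(\sigma)$. For a fixed $F$, both are affine functions of the signs $(\sigma_l)_{l\notin F}$.

**Definition 2.1 (Candidate).** A pattern $\sigma$ with free set $F$ is a *candidate* if
$$Q_F\succ0,\qquad |x_l(\sigma)|<1\ \ (l\in F),\qquad \sigma_l\,s_l(\sigma)>0\ \ (l\notin F).$$

Let $N(n)$ be the largest number of candidates of an instance with $n$ variables, and let
$$\theta=\sup_n N(n)^{1/n}.$$

We also consider the problem class of [1], with upper bounds written explicitly:
$$\begin{aligned}\min\ \ &x^\top Qx+2c^\top x\\ \text{subject to}\ \ &Ax=b,\quad x\ge0,\\ &x_j\le u_j\ \ (j\in U),\qquad x_j\in\{0,1\}\ \ (j\in B).\end{aligned}\tag{MBQP}$$
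The sets $U$ and $B$ are disjoint. Variables in neither set are *one-sided*.

## 3. Proposed Methodology

We first bound the number of candidates. We then list them without visiting every face, and use the list to solve (MBQP).

### 3.1. Counting Local Minimizers

**Theorem 3.1 (Few Candidates).** The constant $\theta$ is strictly smaller than 3.

*Proof Sketch.* Suppose that $3^{n-o(n)}$ patterns are candidates. We fix most coordinates so that, in the remaining problem, changing some signs has little effect on the other coordinates and their multipliers. After fixing more coordinates, each multiplier has a scale that is essentially independent of the free set.

We then eliminate the coordinates in decreasing order of scale. At almost every step, averages of candidates produce an approximate eigenvector of the remaining matrix. It is concentrated on the coordinate being eliminated and has a negative eigenvalue. A potential function turns these vectors into a lower bound on the number of negative eigenvalues of the whole matrix. That bound is incompatible with a positive definite principal submatrix on a quarter of the coordinates. The Appendix gives the full proof. ∎

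**Corollary 3.2.** A quadratic function has at most $\theta^n$ strict local minimizers on any set $\mathcal P=\{x\in[-1,1]^n:Ax=b\}$.

*Proof.* Take finitely many strict local minimizers. Surround them by disjoint closed balls, so that each center is the unique minimizer of $f$ on the part of $\mathcal P$ in its ball.

Fix one ball. The points of the box on its boundary sphere at which $f$ is at most its central value form a compact set, and $Ax\ne b$ on this set. Hence, for large $\rho$, the function $f+\rho\|Ax-b\|^2$ is strictly larger at all points of the box on the sphere than at the center. This remains true after a small perturbation of the coefficients. Each ball then contains a local minimizer over the box in its interior.

Choose the perturbation so that all principal minors are nonzero, and so that $s_l(\sigma)\neq0$ for every pattern $\sigma$ and every bound coordinate $l$. The first- and second-order necessary conditions now show that every local minimizer is $x(\sigma)$ for a candidate $\sigma$. There are at most $N(n)\le\theta^n$ candidates. ∎

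### 3.2. Listing the Candidates

**Theorem 3.3 (Impagliazzo, Lovett, Paturi and Schneider [11]).** For every constant $C$ there is $\beta<1$ with the following property. Feasibility of at most $Ck$ linear inequalities with integer coefficients in $k$ binary variables can be decided in time $2^{\beta k}$ times a polynomial in the input length.

Fix $F$ with $Q_F\succ0$, and let $M$ exceed $|s_l(\sigma)|$ for all $l$ and all patterns with this free set. Such a pattern is a candidate exactly when
$$-1<x_l(\sigma)<1\ \ (l\in F),\qquad -M(1-\sigma_l)<s_l(\sigma)<M(1+\sigma_l)\ \ (l\notin F).\tag{1}$$
These are $2n$ linear inequalities in the signs. For rational data, they can be rewritten as weak inequalities with integer coefficients of polynomial length.

**Algorithm 1: Listing the candidates**

*Input:* a rational instance $(Q,c)$ and an integer $k$. For every $F$ with $Q_F\succ0$:

1. If fewer than $k$ coordinates lie outside $F$, test all patterns with free set $F$.
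2. Otherwise, reserve $k$ coordinates outside $F$. For each assignment of signs to the other bound coordinates:
   - Use Theorem 3.3 to decide whether (1) has a solution in the $k$ reserved signs.
   - If it does, test all $2^k$ completions.

*Output:* every tested pattern that is a candidate.

**Proposition 3.4.** There are absolute constants $\gamma>0$ and $\alpha<3$ such that Algorithm 1 with $k=\lceil\gamma n\rceil$ lists all candidates in time $\alpha^n\,\mathrm{poly}(L)$, where $L$ is the input length.

*Proof.* A group of patterns is skipped only if it contains no candidate, so the list is complete.

Choose $\gamma>0$ with $2^\gamma\max(\theta,2)<3$, and take $\beta$ from Theorem 3.3 with $C=2/\gamma$. Step 1 tests at most $2^n2^k$ patterns. Step 2 makes at most $3^n2^{-k}$ feasibility tests, and at most $\theta^n$ of them succeed. Up to a polynomial factor, the total time is
$$2^n2^k+3^n2^{-(1-\beta)k}+\theta^n2^k.$$
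Each term is exponentially smaller than $3^n$. ∎

### 3.3. Application to Mixed-Binary Quadratic Programs

**Theorem 3.5 (Exact Optimization).** Suppose that (MBQP) has rational data of length $L$ and a bounded feasible region. Let $n=|U|$, and let $m$ be the number of other variables. In time $\alpha^n2^m\,\mathrm{poly}(L)$, one can find an exact optimal solution or report infeasibility. In particular, a rational instance of (BoxQP) can be solved exactly in time $\alpha^n\,\mathrm{poly}(L)$.

*Proof.* Enumerate the binary variables, and use linear programming to discard infeasible assignments. Each remaining assignment leaves a polytope $\mathcal P$. Remove the variables with $u_j=0$. Give each one-sided variable a positive upper bound that is at least twice its maximum on $\mathcal P$. After rescaling, $\mathcal P$ is the intersection of a box $[-1,1]^{n'}$ with an affine space $Ax=b$, and the one-sided variables satisfy $x_j\le0$ on $\mathcal P$.

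*The optimal value.* The minimum $v^*$ of $f$ on $\mathcal P$ is a rational number of polynomial length [15]. Hoffman's bound [16] gives $\kappa\le2^{\mathrm{poly}(L)}$ such that $\operatorname{dist}(x,\mathcal P)\le\kappa\|Ax-b\|$ on the box. Let $\Gamma\le2^{\mathrm{poly}(L)}$ be a Lipschitz constant of $f$ on the box. For $0<t\le1/2$, put
$$\tilde f(x)=f(x)+\rho\|Ax-b\|^2+2\sum_jt^jx_j .$$
The minimum of $\tilde f$ on the box is at most $v^*+4t$. With $r=\|Ax-b\|$, we also have
$$\tilde f(x)\ge v^*-\Gamma\kappa r+\rho r^2-4t\ge v^*-\frac{(\Gamma\kappa)^2}{4\rho}-4t .$$
Take $\rho$ large and then $t$ small, both of polynomial length. Then $\min\tilde f$ determines $v^*$ by continued fractions [17]. Moreover, every minimizer of $\tilde f$ is at distance less than 1 from $\mathcal P$, so none of its one-sided coordinates equals $+1$.

Consider a minimizer of $\tilde f$ with the fewest free coordinates. The Hessian on its free set is positive semidefinite. It is also nonsingular, because otherwise we could follow a null direction to a smaller face at no cost. For a bound coordinate $l$, the multiplier $s_l$ is a polynomial in $t$ whose coefficient of $t^l$ is $-1$ and whose coefficients have polynomial length. Thus $s_l\ne0$ once $t$ is below a threshold $2^{-\mathrm{poly}(L)}$ that does not depend on the pattern. This minimizer therefore comes from a candidate of $\tilde f$.

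Now enumerate the states $-1$ and $0$ of the one-sided variables, keeping the choices whose free part has a positive definite Hessian. Substitute the bound variables, and eliminate the free ones by their stationarity equations. By Lemma 6.1(a), the minimizer above restricts to a candidate of one of the resulting instances, each of which has at most $n$ variables. List their candidates by Proposition 3.4, extend each to a full vector, and keep the best vector that lies in the box. This gives $\min\tilde f$, and hence $v^*$.

*An optimal solution.* For each coordinate in turn, try adding the equation $x_j=1$ or $x_j=-1$. Keep it if the problem remains feasible with value $v^*$. At the end, no optimal solution has an unfixed coordinate at a bound. An optimal solution is then a local minimizer, and hence a global minimizer, of $f$ on the affine space of all the equations. The minimizers on this space form an affine subspace. It is a single point, since otherwise it would reach a bound. Solving the stationarity equations gives this point. ∎

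### 3.4. Discussion

**Discretization.** Once the free set is fixed, the search for candidates is the purely binary problem (1), with at most one binary variable for each original variable. The precision of the data affects only the polynomial factor in the running time. The feasibility tests must be exact, since an incorrect answer of "infeasible" could discard the optimum.

**Size of the saving.** We make no attempt to estimate $3-\theta$ or $3-\alpha$, and the values implicit in the proof are very small. The result concerns worst-case complexity. We do not claim that Algorithm 1 is practical.

**Two-sided constraints.** The proof uses the fact that opposite faces of a box are parallel. This is why $x(\sigma)$ and $s(\sigma)$ are affine in the signs. One-sided constraints have no corresponding structure.

## 4. Illustrative Example

One might expect the true bound to be $2^n$, the number of Ising configurations. It is larger. Consider
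$$\min\ -\|x\|^2\quad\text{subject to}\quad x\in[-1,1]^{15},\quad \sum_jx_j=0 .$$
A vertex of the feasible region has at least fourteen coordinates equal to $\pm1$. Their sum is even, so the remaining coordinate is $0$. There are therefore
$$15\binom{14}{7}=51480$$
vertices, all with objective value $-14$. By strict concavity, they are exactly the global minimizers, and each is a strict local minimizer. Corollary 3.2 gives $\theta^{15}\ge51480$. Together with Theorem 3.1, this shows that
$$2.06<\theta<3 .$$

## 5. Conclusions

The largest number of strict local minimizers of a box-constrained quadratic program is exponentially larger than the number of vertices of the box and exponentially smaller than the number of faces. The second fact leads to an exact algorithm with base below 3. Face enumeration is therefore not the best classical worst-case baseline for continuous-variable machines.

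Two questions remain open here. The first is to determine $\theta$, or at least to give a good explicit upper bound. The second is whether the base 2 can be improved for one-sided constraints. A positive answer would speed up the copositivity check itself.

## References

[1] R. Brown, D. E. Bernal Neira, D. Venturelli and M. Pavone, "A copositive framework for analysis of hybrid Ising-classical algorithms," arXiv:2207.13630.

[2] F. Khosravi, U. Yildiz, A. Scherer and P. Ronagh, "Non-convex quadratic programming using coherent optical networks," arXiv:2209.04415.

[3] P. Hansen, B. Jaumard, M. Ruiz and J. Xiong, "Global minimization of indefinite quadratic functions subject to box constraints," *Naval Research Logistics* 40, 1993.

[4] D. Vandenbussche and G. L. Nemhauser, "A branch-and-cut algorithm for nonconvex quadratic programs with box constraints," *Mathematical Programming* 102, 2005.

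[5] A. Khajavirad, "A polynomial-time solvable class of sparse box-constrained polynomial optimization problems," arXiv:2604.25033.

[6] M. Hladík, M. Černý and M. Rada, "A new polynomially solvable class of quadratic optimization problems with box constraints," *Optimization Letters* 15, 2021.

[7] A. Del Pia and A. Khajavirad, "Treewidth and the complexity of box-constrained quadratic programs," arXiv:2609.35595.

[8] P. McMullen, "The maximum numbers of faces of a convex polytope," *Mathematika* 17, 1970.

[9] M. Broom, C. Cannings and G. T. Vickers, "On the number of local maxima of a constrained quadratic form," *Proceedings of the Royal Society A* 443, 1993.

[10] I. M. Bomze, W. Schachinger and R. Ullrich, "The complexity of simple models: a study of worst and typical hard cases for the standard quadratic optimization problem," *Mathematics of Operations Research* 43, 2018.

[11] R. Impagliazzo, S. Lovett, R. Paturi and S. Schneider, "0-1 integer linear programming with a linear number of constraints," arXiv:1401.5512.

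[12] T. M. Chan, "Speeding up the Four Russians algorithm by about one more logarithmic factor," *SODA*, 2015.

[13] P. Erdős, "On extremal problems of graphs and generalized graphs," *Israel Journal of Mathematics* 2, 1964.

[14] B. Simon, *Trace Ideals and Their Applications*, 2nd ed., American Mathematical Society, 2005.

[15] S. A. Vavasis, "Quadratic programming is in NP," *Information Processing Letters* 36, 1990.

[16] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards* 49, 1952.

[17] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.

## 6. Appendix

### 6.1. Rich sequences and restrictions

A *family* $\mathcal F$ is a nonempty set of candidates of one instance. Its *density* is $p=|\mathcal F|/3^n$, and $\mathcal F_F$ is the set of its members with free set $F$. A *rich sequence* is a sequence of instances and families with $n\to\infty$ and $p=e^{-o(n)}$.

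Direct sums give $N(a+b)\ge N(a)N(b)$. If $\theta=3$, a rich sequence therefore exists. We will show that none does.

We use the following observation several times. An event of probability $e^{-o(n)}$ still has probability $e^{-o(n)}$ after an event of probability $e^{-\Omega(n)}$ is removed from it.

**Lemma 6.1 (Restriction).** Let $I$ be a set of coordinates.

(a) Let $\tau$ be a pattern on the complement of $I$ whose free set $R$ satisfies $Q_R\succ0$. There is an instance on $I$ with matrix
$$Q'=Q_I-Q_{IR}Q_R^{-1}Q_{RI}$$
such that each candidate $\sigma$ extending $\tau$ gives a candidate $\sigma_I$ with the same $x_I$ and $s_I$. For any family, some $\tau$ gives a restricted family of at least the same density.

(b) Suppose that each member of a family of density $p$ is assigned a set $E(\sigma)\subseteq I$ with $|E(\sigma)|\le\eta|I|$, where $\eta\le1/2$. Then, for some $E$, the subfamily $\{\sigma:E(\sigma)=E\}$ has a restriction to $I\setminus E$ of density at least $pe^{-H(\eta)|I|}$.

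*Proof.* (a) Substitute the bound coordinates of $\tau$, and eliminate $x_R$ using $s_R=0$. This gives $s_I=-(Q'x_I+c')$ for some $c'$. A Schur complement of a positive definite matrix is positive definite, so candidates restrict to candidates. The density claim follows by averaging over $\tau$.

(b) There are at most $e^{H(\eta)|I|}$ possible sets $E$. Take the most frequent one and apply (a). ∎

### 6.2. Decoupling the signs

Call a family *$\eta$-flat* if each of its free sets $F$ has *scales* $\Lambda_l(F)>0$, for $l\notin F$, such that all $\sigma,\sigma'\in\mathcal F_F$ satisfy
$$\begin{aligned}|x_l(\sigma)-x_l(\sigma')|&\le\eta&&(l\in F),\\ |s_l(\sigma)-s_l(\sigma')-\Lambda_l(F)(\sigma_l-\sigma_l')|&\le\eta\,\Lambda_l(F)&&(l\notin F).\end{aligned}\tag{2}$$
Subfamilies and restrictions inherit this property, with the same scales.

**Proposition 6.2.** If a rich sequence exists, then an $o(1)$-flat rich sequence exists.

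*Proof.* Fix $0<\eta\le1/10$. Choose an integer $k$ with $2^{-k}\le\eta/4$, and then an integer $T$ with $4k/(\eta T)\le\eta/4$. These stay fixed as $n\to\infty$.

For a candidate $\sigma$, put $y_l(\sigma)=2+x_l(\sigma)$ if $l$ is free, and $y_l(\sigma)=\sigma_ls_l(\sigma)$ if $l$ is bound. These numbers are positive. For candidates $\sigma,\sigma'$ with the same free set, let $W(\sigma,\sigma')$ be the set of $l$ such that $\sigma_l=\sigma'_l$ and
$$\min\{y_l(\sigma),y_l(\sigma')\}<(1-\eta)\max\{y_l(\sigma),y_l(\sigma')\}.$$

Let $\sigma$ be a uniformly random pattern. Let $I$ contain each coordinate independently with probability $1/T$. Obtain $\sigma'$ by drawing fresh uniform signs for the bound coordinates in $I$.

*Step 1.* We claim that
$$\Pr\Big[\sigma,\sigma'\in\mathcal F\text{ and }|W(\sigma,\sigma')|\le\frac{2n}{\eta T}\Big]=e^{-o(n)}.\tag{3}$$
Let $F$ contain each coordinate independently with probability $1/3$. Independently, draw uniform $z^0,z^1\in\{\pm1\}^n$ and uniform labels $t(l)\in\{1,\dots,T\}$. For $u\in\{0,1\}^T$, let $\sigma^u$ have free set $F$ and signs $\sigma^u_l=z_l^{u_{t(l)}}$. The two patterns on any fixed edge of this cube are distributed as $(\sigma,\sigma')$.

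Given $F$ and the labels, one application of Cauchy-Schwarz for each label gives
$$\Pr[\text{all }\sigma^u\in\mathcal F]\ge\big(|\mathcal F_F|/2^{n-|F|}\big)^{2^T}.$$
By Jensen's inequality, the unconditional probability is at least $p^{2^T}=e^{-o(n)}$.

Suppose that this event holds, and fix $l$. The vertices with a given value of $\sigma^u_l$ form the whole cube or a facet. On this subcube, $y_l(\sigma^u)$ is a positive affine function of $u$. At each vertex, fewer than $1/\eta$ edges of the subcube can lower this function by more than an $\eta$ fraction of its value. Otherwise, moving along all of them would make it negative.

So $l$ belongs to $W$ for at most $2^T/\eta$ of the $T2^{T-1}$ edges. Some edge therefore has $|W|\le2n/(\eta T)$. The number of edges is constant, so (3) follows.

*Step 2.* Given $(\sigma,\sigma')$, a coordinate with $\sigma_l=\sigma'_l$ belongs to $I$ with probability at most $1/T$. Markov's inequality and (3) show that the event
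$$\sigma,\sigma'\in\mathcal F,\qquad |W(\sigma,\sigma')\cap I|\le\frac{4n}{\eta T^2}\tag{4}$$
has probability $e^{-o(n)}$.

*Step 3.* Draw independent uniform vectors $\zeta^1,\dots,\zeta^k\in\{\pm1\}^n$. Define the *reference pattern* $\sigma^{(i)}$ to equal $|\sigma_l|\zeta^i_l$ for $l\in I$ and $\sigma_l$ elsewhere. Given $(\sigma,I)$, the references are independent copies of $\sigma'$. By Jensen's inequality, they all satisfy (4) with probability $e^{-o(n)}$.

By Chernoff's bound, two more statements hold outside an event of probability $e^{-\Omega(n)}$. First, $|I|\ge n/(2T)$. Second, there are at most $2^{-k}n/T$ coordinates at which no reference agrees with $\sigma$. Let $E(\sigma)$ consist of these coordinates and all the sets $W(\sigma,\sigma^{(i)})\cap I$. Then
$$|E(\sigma)|\le\Big(2^{-k}+\frac{4k}{\eta T}\Big)\frac nT\le\eta|I| .$$

Fix $I$ and $\zeta^1,\dots,\zeta^k$ so that the patterns satisfying all these conditions have density $e^{-o(n)}$. Lemma 6.1(b) gives a family on $n'\ge|I|/2$ coordinates. Its density is at least $e^{-3H(\eta)n'}$ when $n$ is large.

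*Step 4.* Two members of this family with the same free set have the same references. If they agree at a remaining coordinate $l$, then one reference agrees with both there. Comparing both with that reference, the ratio of their values $y_l$ is at most $(1-\eta)^{-2}\le1+3\eta$.

For free $l$, the values $x_l$ thus differ by at most $9\eta$. For bound $l$, let $a^+$ and $a^-$ be values of $y_l$ attained in $\mathcal F_F$ with the two signs. If only one sign occurs, take them equal. Put $\Lambda_l(F)=(a^++a^-)/2$. Each $s_l$ is within $6\eta\Lambda_l(F)$ of $a^+$ or $-a^-$, according to its sign. The family is therefore $12\eta$-flat.

For each $\eta$, we can make $n'$ arbitrarily large. Letting $\eta\to0$ gives the required sequence. ∎

### 6.3. Choosing common scales

The scales in (2) may depend on the free set. We remove this dependence, up to a factor of 2.

**Proposition 6.3.** If a rich sequence exists, then there is an $o(1)$-flat rich sequence with the following property. Each instance has numbers $\Lambda_l>0$ such that
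$$\tfrac12\Lambda_l\le\Lambda_l(F)\le2\Lambda_l\tag{5}$$
for every free set $F$ of its family and every $l\notin F$.

*Proof.* Start with the sequence from Proposition 6.2, which is $\eta$-flat with $\eta=o(1)$. Discard every $\mathcal F_F$ with fewer than $(p/2)2^{n-|F|}$ members. This removes at most half of the family. Fix a small $\delta>0$.

*Step 1.* Let $F,F'$ be remaining free sets with $|F\triangle F'|\le2\delta n$, and put
$$J=\{l\notin F\cup F':\Lambda_l(F)>2\Lambda_l(F')\}.$$
We claim that $|J|\le4H(2\delta)n$ for large $n$, uniformly in $F$ and $F'$.

Fix the signs outside $J$ in the most frequent way in $\mathcal F_F$, and do the same in $\mathcal F_{F'}$. This leaves sets $\mathcal A,\mathcal A'\subseteq\{\pm1\}^J$, each with at least $(p/2)2^{|J|}$ elements. A difference of two sign vectors takes at most $3^{|J|}$ values. So, for some vector $h$, the set $\mathcal A''=\{z\in\mathcal A:z-h\in\mathcal A'\}$ satisfies
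$$|\mathcal A''|\ge(p/2)^2(4/3)^{|J|}.\tag{6}$$

For the free set $F$, the linear part of the map $\sigma_J\mapsto s_J$ is
$$D^F=-\big(Q_J-Q_{JF}Q_F^{-1}Q_{FJ}\big).$$
It differs from $D^{F\cap F'}$ by a matrix of rank at most $|F\setminus F'|$, and the same holds with $F$ and $F'$ exchanged. Hence $R=D^F-D^{F'}$ has rank at most $2\delta n$.

Fix $z^0\in\mathcal A''$. For $z\in\mathcal A''$, the vector $z-z^0$ is a difference of two elements of $\mathcal A$, and also a difference of two elements of $\mathcal A'$. Applying (2) to both free sets gives
$$\big|(R(z-z^0))_l-(\Lambda_l(F)-\Lambda_l(F'))(z_l-z_l^0)\big|\le2\eta\Lambda_l(F).$$
On $J$, we have $\Lambda_l(F)-\Lambda_l(F')>\Lambda_l(F)/2$. When $\eta\le1/4$, the number
$$(R(z-z^0))_l+(\Lambda_l(F)-\Lambda_l(F'))z^0_l$$
therefore has the sign $z_l$.

Thus one affine subspace of $\mathbb R^J$, of dimension at most $2\delta n$, meets $|\mathcal A''|$ open orthants. At most $n$ hyperplanes cut such a subspace into at most $\sum_{i\le2\delta n}\binom ni\le e^{H(2\delta)n}$ regions. The claim follows from (6), since $\ln(4/3)>1/4$ and $p=e^{-o(n)}$.

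*Step 2.* Let $\sigma$ be a uniformly random pattern, and let $I$ contain each coordinate independently with probability $\delta$. Obtain $\sigma'$ by redrawing the entries in $I$ uniformly from $\{-1,0,1\}$. By Jensen's inequality, both patterns lie in the family with probability at least $(p/2)^2$.

Let $F,F'$ be their free sets, and put $I'=I\setminus F'$. When both are remaining free sets, let $W$ be the set of $l\notin F\cup F'$ with $\Lambda_l(F)/\Lambda_l(F')\notin[1/2,2]$.

Outside an event of probability $e^{-\Omega(n)}$, we have $|F\triangle F'|\le2\delta n$ and $|I'|\ge\delta n/2$. Step 1 then gives $|W|\le8H(2\delta)n$. The set $W$ depends only on $(F,F')$. Given $(F,F')$, its elements belong to $I$ independently, each with probability at most $\delta$. Outside another event of probability $e^{-\Omega(n)}$, it follows that
$$|W\cap I|\le9H(2\delta)\,\delta n\le18H(2\delta)\,|I'| .$$

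Fix $I$ and $\sigma'$ so that all these conditions hold with conditional probability $e^{-o(n)}$. The corresponding patterns $\sigma$ restrict to a family on $I$ of density $e^{-o(n)}$. Apply Lemma 6.1(b) to the subset $I'$, with $E(\sigma)=W\cap I$, and put $\Lambda_l=\Lambda_l(F')$.

The resulting family satisfies (5) and is still $\eta$-flat. It has $n'\ge\delta n/4$ coordinates, and its density is at least $e^{-3H(18H(2\delta))n'}$ for large $n$. Letting $\delta\to0$, with $n$ sufficiently large for each $\delta$, completes the proof. ∎

### 6.4. Counting negative eigenvalues

Let $P$ be a real symmetric $n\times n$ matrix with $P_F\succ0$. Put $P^{(1)}=P$. Obtain $P^{(j+1)}$ from $P^{(j)}$ by deleting coordinate $j$ if $j\notin F$, and by taking the Schur complement with respect to coordinate $j$ if $j\in F$. All the pivots are positive, and $P^{(j)}$ is indexed by $j,\dots,n$.

Call $j$ *$\epsilon$-isolated* if there is a real vector $d$ such that
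$$d_j=1,\qquad -(P^{(j)}d)_j\in[1/3,3],\qquad \sum_{l>j}\Big(d_l^2+(P^{(j)}d)_l^2\Big)\le\epsilon .$$

**Lemma 6.4.** There is an absolute constant $\epsilon_0>0$ such that, if $g$ indices are $\epsilon_0$-isolated, then
$$\tfrac32\,g-2\pi(n-g)\le\tfrac\pi2\,(n-|F|).$$

*Proof.* For a symmetric matrix $X$ with eigenvalues $\mu_k$, and for $\tau>0$, define
$$\varphi_\tau(X)=\sum_k\arg(\mu_k+i\tau),\qquad \Psi(X)=\varphi_{1/100}(X)-\varphi_{100}(X).$$
A non-negative eigenvalue contributes at most $0$ to $\Psi$, and a negative one contributes at most $\pi/2$. Since $P_F\succ0$, the matrix $P$ has at most $n-|F|$ negative eigenvalues. Hence
$$\Psi(P)\le\tfrac\pi2(n-|F|).\tag{7}$$

*One elimination step.* Write
$$P^{(j)}=\begin{pmatrix}a&b^\top\\ b&C\end{pmatrix},\qquad q=-(C+i\tau)^{-1}b,\qquad w=a+b^\top q ,$$
where a scalar added to a matrix denotes that multiple of the identity. The spectral theorem gives $\operatorname{Im}w=\tau\|q\|^2\ge0$. We also have
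$$\det(P^{(j)}+i\tau)=(w+i\tau)\det(C+i\tau).$$
When $j\in F$, so that $a>0$, we have in addition
$$\det(C-bb^\top/a+i\tau)=(w/a)\det(C+i\tau),$$
and in particular $w\ne0$. It follows that
$$\varphi_\tau(P^{(j)})-\varphi_\tau(P^{(j+1)})=\begin{cases}\arg(w+i\tau),&j\notin F,\\ \arg(w+i\tau)-\arg w,&j\in F.\end{cases}\tag{8}$$
Indeed, the two sides agree modulo $2\pi$, are continuous in $\tau$, and both tend to $\pi/2$ as $\tau\to\infty$. By (8), every step satisfies
$$\Psi(P^{(j)})-\Psi(P^{(j+1)})\ge-2\pi .$$

*An isolated step.* Suppose that $j$ is $\epsilon$-isolated. Write $d=(1,d')$ and $P^{(j)}d=(-\lambda,r)$. Then $a+b^\top d'=-\lambda$ and
$$b=(r+i\tau d')-(C+i\tau)d'.$$
Substituting this into the definition of $w$ gives $w+\lambda=(r+i\tau d')^\top q$. Therefore
$$|w+\lambda|^2\le\big(\|r\|^2+\tau^2\|d'\|^2\big)\frac{\operatorname{Im}w}{\tau}.$$
Since $\operatorname{Im}w\le|w+\lambda|$, we get $|w+\lambda|\le100\epsilon$ for both $\tau=1/100$ and $\tau=100$.

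Thus $\arg w=\pi-O(\epsilon)$ for both values of $\tau$. In either case of (8),
$$\begin{aligned}\Psi(P^{(j)})-\Psi(P^{(j+1)})&=\frac\pi2-\arctan\frac1{100\lambda}-\arctan\frac\lambda{100}+O(\epsilon)\\&\ge\frac\pi2-0.06-O(\epsilon).\end{aligned}$$
The implied constants are absolute, so the right side is at least $3/2$ when $\epsilon\le\epsilon_0$.

Sum over all steps. The empty matrix has $\Psi=0$, so (7) gives the lemma. ∎

### 6.5. Proof of Theorem 3.1

Suppose that $\theta=3$. Take the sequence from Proposition 6.3, which is $\eta$-flat with $\eta=o(1)$. Order the coordinates so that
$$\Lambda_1\ge\Lambda_2\ge\dots\ge\Lambda_n .$$
Let $\sigma$ be uniform on $\mathcal F$, and let $F$, $x$ and $s$ be the associated random objects. Let $\mathcal G_j$ be the information in $(F,\sigma_1,\dots,\sigma_j)$, and put $m_j=\mathbb E[\sigma_j\mid\mathcal G_{j-1}]$.

*Step 1: Entropy.* The relative entropy of $\sigma$ with respect to a uniformly random pattern is $\ln(1/p)=o(n)$. Apply the chain rule and Pinsker's inequality twice, first along $(\mathcal G_j)$ and then along $\sigma_1,\sigma_2,\dots$ alone. This gives
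$$\mathbb E\sum_jm_j^2=o(n),\qquad \mathbb E\,\#\big\{j:\Pr[\sigma_j\ne0\mid\sigma_1,\dots,\sigma_{j-1}]<\tfrac12\big\}=o(n).\tag{9}$$

*Step 2: Conditional differences.* For a function $Y$ of $\sigma$, put
$$\partial_jY=\tfrac12\Big(\mathbb E[Y\mid\mathcal G_{j-1},\sigma_j=1]-\mathbb E[Y\mid\mathcal G_{j-1},\sigma_j=-1]\Big)$$
when $j\notin F$ and $|m_j|<1$. Put $\partial_jY=0$ otherwise.

The martingale $\mathbb E[Y\mid\mathcal G_j]$ has increments $(\sigma_j-m_j)\partial_jY$. By their orthogonality,
$$\mathbb E\sum_j(1-m_j^2)(\partial_jY)^2=\mathbb E\operatorname{Var}(Y\mid F),\qquad \mathbb E\sum_{j<l}(1-m_j^2)(\partial_j\sigma_l)^2\le\mathbb E\,m_l^2.\tag{10}$$

Put $\lambda_l=\Lambda_l(F)/\Lambda_l\in[1/2,2]$ for $l\notin F$, and $\lambda_l=1$ for $l\in F$. By (2), on each $\mathcal F_F$:

- the function $x_l-\sigma_l$ varies by at most $\eta$;
- the function $s_l/\Lambda_l-\lambda_l\sigma_l$ varies by at most $2\eta$.

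Define
$$e_j=\sum_{l>j}\Big((\partial_jx_l)^2+(\partial_js_l/\Lambda_l)^2\Big).$$
Using $(a+b)^2\le2a^2+2b^2$, then (10), and then (9), we obtain
$$\mathbb E\sum_j(1-m_j^2)\,e_j\le10\,\mathbb E\sum_lm_l^2+10\,\eta^2n=o(n).\tag{11}$$
Moreover, if $j\notin F$ and $|m_j|<1$, then $|\partial_js_j/\Lambda_j-\lambda_j|\le\eta$. For large $n$, this gives
$$\partial_jx_j=1,\qquad \partial_js_j/\Lambda_j\in[1/3,3].\tag{12}$$

*Step 3: Most bound indices are isolated.* Define $P$ by $P_{jl}=Q_{jl}/\sqrt{\Lambda_j\Lambda_l}$, and form the matrices $P^{(j)}$ using the free set of $\sigma$.

Suppose that $j\notin F$, $|m_j|\le1/2$ and $e_j\le\epsilon_0$. Let $u=\partial_jx$ and $v=\partial_js=-Qu$. For $l<j$, we have $u_l=0$ if $l$ is bound, and $v_l=0$ if $l$ is free. These are exactly the equations imposed by the first $j-1$ elimination steps. Consequently, the vector $d$ given by
$$d_l=u_l\sqrt{\Lambda_l/\Lambda_j}\qquad(l\ge j)$$
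satisfies
$$(P^{(j)}d)_l=-\frac{v_l}{\Lambda_l}\sqrt{\Lambda_l/\Lambda_j}\qquad(l\ge j).$$
By our ordering, every square root is at most 1. Together with (12), this shows that $j$ is $\epsilon_0$-isolated.

By (9) and (11), the expected number of bound indices that are not $\epsilon_0$-isolated is therefore $o(n)$.

*Step 4: Most indices are isolated.* The matrix $P^{(j)}$ depends only on $\sigma_1,\dots,\sigma_{j-1}$. The same is then true of the event that $j$ is $\epsilon_0$-isolated. Hence
$$\Pr[j\text{ not isolated}]\le2\Pr[j\text{ bound and not isolated}]+\Pr\Big[\Pr[\sigma_j\ne0\mid\sigma_1,\dots,\sigma_{j-1}]<\tfrac12\Big].$$
By Step 3 and (9), the sum of these probabilities over $j$ is $o(n)$.

Only an $e^{-\Omega(n)}$ fraction of all patterns have $|F|<n/4$, so they form an $o(1)$ fraction of $\mathcal F$. Some candidate therefore has both $|F|\ge n/4$ and $n-o(n)$ isolated indices. For this candidate, Lemma 6.4 gives
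$$\tfrac32\,n-o(n)\le\tfrac{3\pi}8\,n .$$
This is false for large $n$, since $3\pi/8<1.2$. Hence no rich sequence exists, and $\theta<3$. ∎
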